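# A short proof of the closed equations for parallel Ising dynamics on directed random graphs with prescribed in-degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the closed path equations of Mimura and Coolen for the parallel dynamics of Ising spins on finitely connected directed random graphs. The proof covers every finite time horizon, every degree of graph symmetry and every in-degree distribution with finite positive mean, for independent identically distributed bonds and initial spins. It consists of one induction on time and an elementary estimate for a single link. Neither path integrals nor a limiting tree are needed.

## 1. Introduction

Spins with finitely many random interactions serve as models of dilute spin glasses [1], neural networks [2] and error correcting codes [3]. When links are directed, detailed balance generally fails and the dynamics must be studied directly. The natural order parameter is then the probability of an entire single-spin path. Hatchett et al [4] derived a closed equation for it on Poissonian graphs. Mimura and Coolen [5] extended this to graphs with prescribed in-degrees and tunable symmetry, where two coupled path measures $P$ and $Q$ appear. Both derivations evaluate a generating functional at a formal saddle point.

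The shortest earlier route to such equations that we know of is the dynamic cavity method. Neri and Bollé [6] replace a spin by the fields it exerts, and assume that its neighbours then become independent. They take the joint distribution of in-degrees, out-degrees and symmetric degrees as given. Metz and Pérez Castillo [7] develop the method in continuous time for locally tree-like graphs. Kanoria and Montanari [8] prove the cavity recursion on regular trees. Lacker, Ramanan and Wu show that the dynamics is continuous under local convergence of graphs [9], and derive local-field equations on Galton–Watson trees [10]. A proof of the equations of [5] along these lines has three stages: finding the local limit of the ensemble, transferring the dynamics to that limit, and deriving the recursion on the limiting tree. The first stage is not automatic, since the ensemble constrains only in-degrees and these may have infinite variance.

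In this paper we replace the three stages by one induction. *The independence that the cavity method assumes is used as the induction hypothesis.* Cutting the links into finitely many spins turns a question about time $T$ into a question of the same form about time $T-1$, exactly and on any graph. All we need to know about the ensemble is therefore where one link leads. This gives the equations of [5] and their interpretation for any fixed horizon, any symmetry parameter, any bond distribution and any degree distribution with finite positive mean.

Several ingredients are borrowed. Trading links for fields is the basic step of [6, 8], and [8] already reads the tree recursion as an induction on time. The slots used below are the half-edges of the configuration model [11]. Our single-link estimate uses a switching, in the tradition of [12–14], and a variance bound in the style of Stein's method [15]. No result of these papers is assumed.

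## 2. Model definitions

We consider $N$ spins $\sigma_i(t)=\pm1$ at times $t=0,\dots,T$. Their initial values are independent with law $p_0$. Given the state at time $t$, each $\sigma_i(t+1)$ is drawn independently from $w(\cdot\,|h_i(t))$, where

$$
w(s|h)=\frac{e^{\beta sh}}{2\cosh\beta h},\qquad h_i(t)=\theta(t)+\frac1c\sum_{j\ne i}c_{ij}J_{ij}\sigma_j(t). \tag{1}
$$

The bonds $J_{ij}=J_{ji}$ are drawn from an arbitrary law $\tilde p$, independently of each other and of the graph.

To generate the graph, fix $\varepsilon\in[0,1]$ and put $q=c/N$. Independently for each $i<j$, let $c_{ij}=1$ with probability $q$ and $c_{ij}=0$ otherwise. With probability $\varepsilon$ set $c_{ji}=c_{ij}$, and otherwise draw $c_{ji}$ independently from the same law. Finally, condition on $\sum_{j\neq i}c_{ij}=k_i$ for all $i$. We assume that the prescribed in-degrees satisfy

$$
\frac1N\#\{i:k_i=k\}\to p(k),\qquad \frac1N\sum_ik_i\to c=\sum_kkp(k)\in(0,\infty), \tag{2}
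$$

where $p$ is a probability distribution. Degrees drawn independently from $p$, as in [5], satisfy (2) almost surely. Limits are taken along values of $N$ for which the conditioning event has positive probability. We write $p^*(n)=(n+1)p(n+1)/c$, which is also a probability distribution.

A *path of horizon $T$* is a sequence $\boldsymbol\sigma=(\sigma(0),\dots,\sigma(T))$. An isolated spin in the field path $\boldsymbol h$ follows it with probability

$$
\Gamma^T(\boldsymbol\sigma|\boldsymbol h)=p_0(\sigma(0))\prod_{t=0}^{T-1}w(\sigma(t+1)|h(t)).
$$

Quantities of horizon $T$ use only the entries $0,\dots,T-1$ of their field argument. On any graph, a complete history has probability

$$
\prod_{i=1}^N\Gamma^T(\boldsymbol\sigma_i|\boldsymbol h_i), \tag{3}
$$

with the $\boldsymbol h_i$ given by (1).

We study two path probabilities, both averaged over the graph and the bonds.

* $P_N(\boldsymbol\sigma|\boldsymbol\theta')$ is the probability that a uniformly chosen spin follows $\boldsymbol\sigma$ when $\boldsymbol\theta'$ is added to its field.
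* $Q_N(\boldsymbol\sigma|\boldsymbol\theta')$ is the probability that spin $i$ follows $\boldsymbol\sigma$ when a link $j\to i$ is chosen uniformly, $J_{ij}=J_{ji}$ is set to zero, and $\boldsymbol\theta'$ is added to the field of $i$.

## 3. Analysis by induction on time

### 3.1. The law of a single link

Give node $i$ a set of $k_i$ *slots*, one for each incoming link. Any $n$ nodes own at most $nD+\sum_{i:k_i>D}k_i$ slots, for every $D$. Hence (2) implies that

$$
\text{any } o(N) \text{ nodes own } o(N) \text{ slots; in particular } \Delta:=\max_ik_i=o(N). \tag{4}
$$

A *wiring* specifies a *fate* for each slot. Either the slot is paired with another slot, or it is unpaired and points to a node. The *source* of the slot is the owner of its partner in the first case, and the node pointed to in the second. We require the slots of each node $i$ to have distinct sources, all different from $i$, and we put $c_{ij}=1$ when $j$ is one of them. We draw a wiring with probability proportional to $a^{\#\text{pairs}}\,b^{\#\text{unpaired slots}}$, where $0^0=1$ and

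$$
a=\frac{\varepsilon q}{(1-q)(1-(1-\varepsilon)q)^2},\qquad b=\frac{(1-\varepsilon)q}{1-(1-\varepsilon)q}.
$$

This produces exactly the ensemble of section 2. Indeed, before conditioning, $(c_{ij},c_{ji})$ has the law

$$
\pi_{00}=(1-q)(1-(1-\varepsilon)q),\quad \pi_{10}=\pi_{01}=(1-\varepsilon)q(1-q),\quad \pi_{11}=q(\varepsilon+(1-\varepsilon)q),
$$

so $\pi_{10}/\pi_{00}=b$ and $\pi_{11}/\pi_{00}=a+b^2$. The wirings give the same weights: a one-way link is an unpaired slot, and a two-way link is either a pair or two unpaired slots. Assigning the links to slots contributes only the constant $\prod_ik_i!$.

A *disclosure* is an event of positive probability that specifies the fates of certain slots, including the partners of those that are paired. These slots are *closed* and the others are *open*.

**Lemma 1.** *Fix $m$ and condition on a disclosure of at most $m$ slots. The fate of an open slot is within $o(1)$, in total variation, of the following law: with probability $\varepsilon$ it is paired with a uniformly chosen slot, and otherwise it points to a uniformly chosen node. The error is uniform in the disclosure and the slot.*

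The proof is in appendix A. Define the *type* of a slot with source $j$ to be $(e,n)$, where $e=1$ if the slot is paired, $e=0$ if not, and $n=k_j-e$. By lemma 1 and (2), the type has the limiting law

$$
\mu(1,n)=\varepsilon\,p^*(n),\qquad \mu(0,n)=(1-\varepsilon)\,p(n). \tag{5}
$$

By lemma 1 and (4), the source avoids any given set of boundedly many nodes with probability $1-o(1)$.

### 3.2. The closed equations

The equations of [5] are

$$
P(\boldsymbol\sigma|\boldsymbol\theta')=\sum_{n\ge0}p(n)R_n(\boldsymbol\sigma|\boldsymbol\theta'),\qquad
Q(\boldsymbol\sigma|\boldsymbol\theta')=\sum_{n\ge0}p^*(n)R_n(\boldsymbol\sigma|\boldsymbol\theta'), \tag{6}
$$

where

$$
R_n(\boldsymbol\sigma|\boldsymbol\theta')=\prod_{\ell=1}^n\bigg(\int\tilde p(\mathrm dJ_\ell)\sum_{\boldsymbol\tau_\ell}\Big[\varepsilon Q\big(\boldsymbol\tau_\ell\big|\tfrac{J_\ell}{c}\boldsymbol\sigma\big)+(1-\varepsilon)P(\boldsymbol\tau_\ell|\boldsymbol 0)\Big]\bigg)\,
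\Gamma^T\Big(\boldsymbol\sigma\Big|\boldsymbol\theta+\boldsymbol\theta'+\frac1c\sum_{\ell=1}^nJ_\ell\boldsymbol\tau_\ell\Big), \tag{7}
$$

and all paths have horizon $T$.

The factor $\Gamma^T$ does not involve $\tau_\ell(T)$, so we can read (6, 7) as a recursion. Put $R^0_n=P^0=Q^0=p_0$. For $T\ge1$, define $R^T_n$ by (7) with $P^{T-1},Q^{T-1}$ on the right and with $\boldsymbol\tau_\ell$ of horizon $T-1$. Then define $P^T,Q^T$ by (6). Note that $R_0^T(\boldsymbol\sigma|\boldsymbol\theta')=\Gamma^T(\boldsymbol\sigma|\boldsymbol\theta+\boldsymbol\theta')$.

Summing out the last spin shows that each $R_n^T$ is a probability kernel, and that $(P^T,Q^T)$ is the only pair of probability kernels solving (6, 7). The details are in appendix B.

### 3.3. Factorization of path probabilities

A *cavity* consists of

* a set $A$ of nodes;
* a disclosure whose closed slots all belong to nodes of $A$;
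* fixed values for the bonds $J_{ij}$ with $i,j\in A$;
* extra field paths $\boldsymbol\theta'_i$ for $i\in A$.

Its *size* is $\sum_{i\in A}(1+k_i)$, and $n_i$ denotes the number of open slots of $i$. To run the dynamics of a cavity, draw the wiring conditionally on the disclosure and draw the remaining bonds from $\tilde p$. Then delete from (1) the terms belonging to closed slots, and add the extra fields.

**Proposition 2.** *Fix $T$ and $m$. In a cavity of size at most $m$, the disorder-averaged probability that the spins of $A$ follow the paths $(\boldsymbol\sigma_i)_{i\in A}$ of horizon $T$ is*

$$
\prod_{i\in A}R^T_{n_i}(\boldsymbol\sigma_i|\boldsymbol\theta'_i)+o(1), \tag{8}
$$

*uniformly over all such cavities.*

*Proof.* For $T=0$ this is the independence of the initial spins. Let $T\ge1$, and assume the claim at horizon $T-1$ for all sizes. Call the given cavity $\mathcal C$.

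*Disclose the incoming links.* Reveal the fates of the open slots $x$ of $A$ one after another. We apply lemma 1 at most $m$ times, with at most $2m$ closed slots each time. Up to an error $o(1)$ in total variation, the sources $j(x)$ are distinct nodes outside $A$, and the types $(e_x,n_x)$ are independent with law $\mu$.

Let $A'$ consist of $A$ and these sources, and reveal the bonds inside $A'$. The bonds $J_x$ joining the owner of $x$ to $j(x)$ belong to distinct pairs not contained in $A$. They are therefore independent with law $\tilde p$. Condition on everything revealed.

*Cut them.* Fix paths $\boldsymbol\tau_x$ of horizon $T-1$ for the spins $j(x)$, and put

$$
\boldsymbol h_i=\boldsymbol\theta+\boldsymbol\theta'_i+\frac1c\sum_{x\text{ open slot of }i}J_x\boldsymbol\tau_x\qquad(i\in A).
$$

Let $\mathcal C'$ be the cavity on $A'$ given by the enlarged disclosure, the revealed bonds and the following extra fields:

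* $\boldsymbol h_i-\boldsymbol\theta$ at each $i\in A$;
* $e_xJ_x\boldsymbol\sigma_i/c$ at $j(x)$, where $i$ is the owner of $x$.

In $\mathcal C'$ the nodes of $A$ have no open slots, and $j(x)$ has $n_x$.

Consider any history up to time $T-1$ in which $A$ follows the $\boldsymbol\sigma_i$ and the sources follow the $\boldsymbol\tau_x$. The new extra fields equal the newly deleted terms, so every spin has the same local field in $\mathcal C$ as in $\mathcal C'$. By (3), this history has the same probability in both. In $\mathcal C$, the last step of the spins of $A$ contributes the further factor $\prod_{i\in A}w(\sigma_i(T)|h_i(T-1))$.

*Apply the hypothesis.* Suppose that all $n_x\le D$. Then $\mathcal C'$ has size at most $m(D+3)$, and (8) holds for it at horizon $T-1$. A node $i\in A$ contributes $\Gamma^{T-1}(\boldsymbol\sigma_i|\boldsymbol h_i)$, which its last step completes to $\Gamma^T(\boldsymbol\sigma_i|\boldsymbol h_i)$. The conditional probability in $\mathcal C$ of all the $\boldsymbol\sigma_i$ and $\boldsymbol\tau_x$ is thus

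$$
\prod_{i\in A}\bigg\{\Gamma^T(\boldsymbol\sigma_i|\boldsymbol h_i)\prod_{x\text{ open slot of }i}R^{T-1}_{n_x}\big(\boldsymbol\tau_x\big|e_x\tfrac{J_x}{c}\boldsymbol\sigma_i\big)\bigg\}+o(1). \tag{9}
$$

The product and the true probability both lie in $[0,1]$. Outcomes with some $n_x>D$ have probability at most $m\,\mu(n>D)+o(1)$. Letting $N\to\infty$ and then $D\to\infty$, we may therefore average (9) over unrestricted types. By (5) and (6),

$$
\sum_{e,n}\mu(e,n)R_n^{T-1}\big(\boldsymbol\tau\big|e\tfrac Jc\boldsymbol\sigma\big)=\varepsilon Q^{T-1}\big(\boldsymbol\tau\big|\tfrac Jc\boldsymbol\sigma\big)+(1-\varepsilon)P^{T-1}(\boldsymbol\tau|\boldsymbol 0).
$$

Now average over the $J_x$ and sum over the at most $2^{mT}$ choices of the $\boldsymbol\tau_x$. The factor belonging to $i$ becomes $R^T_{n_i}(\boldsymbol\sigma_i|\boldsymbol\theta'_i)$ by definition. All errors were uniform in the cavity. ∎

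### 3.4. Physical meaning of the order parameters

**Theorem 3.** *In the model of section 2, assume (2) and fix $T$, $\varepsilon\in[0,1]$, $\beta$, $\boldsymbol\theta$, $p_0$ and $\tilde p$. For all $\boldsymbol\sigma$ and $\boldsymbol\theta'$,*

$$
P_N(\boldsymbol\sigma|\boldsymbol\theta')\to P(\boldsymbol\sigma|\boldsymbol\theta'),\qquad Q_N(\boldsymbol\sigma|\boldsymbol\theta')\to Q(\boldsymbol\sigma|\boldsymbol\theta'),
$$

*where $(P,Q)$ is the unique pair of probability kernels solving (6, 7). Moreover, the fraction of spins that follow $\boldsymbol\sigma$ in the unperturbed system converges in probability to $P(\boldsymbol\sigma|\boldsymbol 0)$.*

*Proof.* In each case below, the degrees of the chosen nodes are bounded in probability, by (2) and (5). So proposition 2 applies outside an event of arbitrarily small probability.

For $P_N$, take $A=\{i\}$ with $i$ uniform and nothing disclosed. This gives $R^T_{k_i}(\boldsymbol\sigma|\boldsymbol\theta')+o(1)$, and $k_i$ has the limiting law $p$.

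For $Q_N$, choose a uniform slot, with owner $i$, and disclose its fate, with source $j$. Take $A=\{i,j\}$ and $J_{ij}=0$, so that deleting the closed slots has no further effect. Summing (8) over the path of $j$ gives $R^T_{k_i-1}(\boldsymbol\sigma|\boldsymbol\theta')+o(1)$, and $k_i-1$ has the limiting law $p^*$.

Finally, take for $A$ two uniformly chosen distinct nodes, with nothing disclosed and no extra fields, and average over the bond between them. The fraction of spins following $\boldsymbol\sigma$ then has second moment $P(\boldsymbol\sigma|\boldsymbol 0)^2+o(1)$. Its mean tends to $P(\boldsymbol\sigma|\boldsymbol 0)$, so its variance tends to zero. ∎

Thus $Q$ describes a spin that has lost one link, as stated in [5]. Choosing the link uniformly selects the spin in proportion to its degree, which accounts for the weight $p^*$. For Poissonian $p$ we have $p^*=p$, so $P=Q$ and (6, 7) reduce to the equation of [4].

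## 4. Fully asymmetric connectivity

For $\varepsilon=0$, the square brackets in (7) do not depend on $\boldsymbol\sigma$. The paths $\boldsymbol\tau_\ell$ are then independent samples of $P(\cdot|\boldsymbol 0)$. The limiting magnetization $m(t)=\sum_{\boldsymbol\sigma}\sigma(t)P(\boldsymbol\sigma|\boldsymbol 0)$ therefore obeys the iteration found in [5]:

$$
m(t+1)=\sum_kp(k)\,\Big\langle\tanh\beta\Big[\theta(t)+\frac1c\sum_{\ell=1}^kJ_\ell s_\ell\Big]\Big\rangle .
$$

Here the average is over independent bonds $J_\ell$ with law $\tilde p$ and independent signs $s_\ell$ with mean $m(t)$.

## 5. Discussion

We have obtained the equations of [5] by following links back one step at a time. The absence of short loops is never established separately: all that is used is that a newly disclosed link is unlikely to lead back to the finitely many nodes under consideration. The form of $w$ played no role, so the proof applies to any measurable update probability that depends on the local field alone. This includes zero temperature with random tie breaking.

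The horizon is fixed before $N\to\infty$. We make no claim about times that grow with $N$, or about the approximate stationary solutions proposed in [5].

## Appendix A. Calculation of the single-link law

We prove lemma 1. All probabilities are conditional on the disclosure, and all error terms are uniform for fixed $m$. Let $X$ be the set of open slots and $K=|X|=cN+o(N)$. Let $M$ be the set of pairs inside $X$, and let $\alpha=2|M|/K$ be the fraction of open slots that are paired.

**Unpaired slots.** Call a set $M$ of disjoint pairs *allowed* if, together with the disclosure, it gives no node itself or a repeated node as a source. Let $u_i$ be the number of slots of $i$ that are closed or paired by $M$. The other slots of $i$ can be given sources in $(N-u_i-1)\cdots(N-k_i)$ ways, all of equal weight. For allowed $M$, therefore,

$$
\Pr(M)\propto a^{|M|}\prod_i\prod_{r=u_i+1}^{k_i}b\,(N-r). \tag{A.1}
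$$

By (4), each $N-r$ is $(1+o(1))N$. Given $M$, the source of an unpaired open slot is uniform over at least $N-\Delta$ nodes, as the lemma requires. It remains to find the probability of being paired and the law of the partner.

Join two nodes if the disclosure or $M$ makes one a source of the other. In this graph node $i$ has at most $k_i+m$ neighbours. Call two slots *far* if their owners are at distance at least 3. Repeated use of (4) shows that each slot is far from all but $o(N)$ slots, uniformly in $M$.

**The fraction of paired slots.** We claim that $\mathbb E\alpha\to\varepsilon$. If $\varepsilon=0$, then $a=0$ and $\alpha=0$. If $\varepsilon=1$, then $b=0$ and $\alpha=1$. Otherwise put $\kappa=\varepsilon/(1-\varepsilon)^2$.

From an allowed $M$ we can remove $\alpha K$ ordered pairs. Any two far unpaired slots can be joined, so we can add $((1-\alpha)^2+o(1))K^2$ ordered pairs. Each addition increases $\alpha$ by $2/K$ and multiplies (A.1) by

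$$
(1+o(1))\frac{a}{(bN)^2}=\frac{\kappa+o(1)}{K}.
$$

Additions and removals are inverse operations. Counting them with the weight $(\alpha-\varepsilon)\Pr(M)$ of the larger set, and dividing by $K$, gives

$$
\mathbb E\big[\alpha(\alpha-\varepsilon)\big]=\kappa\,\mathbb E\big[(1-\alpha)^2(\alpha-\varepsilon)\big]+o(1).
$$

The function $f(\alpha)=\alpha-\kappa(1-\alpha)^2$ vanishes at $\varepsilon$ and has $f'\ge1$ on $[0,1]$. Hence

$$
\mathbb E(\alpha-\varepsilon)^2\le\mathbb E\big[f(\alpha)(\alpha-\varepsilon)\big]=o(1),
$$

which proves the claim.

**All slots behave alike.** Write $\phi_M(x)$ for the partner of $x$, with $\phi_M(x)=*$ if there is none. Let $M^{xy}$ be obtained from $M$ by interchanging the slots $x$ and $y$. For fixed $x$ and $y$, this is a bijection on sets of disjoint pairs.

Suppose that $\Pr(M)>0$ and that $x,y$ are far. The interchange creates at most two new pairs. These join different pairs of nodes, previously at distance at least 2, so $M^{xy}$ is allowed. In (A.1), at most one factor $b(N-r)$ is replaced by another. Therefore

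$$
\Pr(M^{xy})=(1+o(1))\Pr(M),\qquad \phi_{M^{xy}}(x)=\phi_M(y).
$$

Let $\nu$ be the law of $\phi_M(y)$ for an independent uniform $y\in X$. For any $S\subseteq X\cup\{*\}$, keeping only the terms with $y$ far from $x$ gives

$$
\Pr(\phi_M(x)\in S)=\frac1K\sum_{y\in X}\sum_M\Pr(M^{xy})\,\mathbf 1\{\phi_{M^{xy}}(x)\in S\}\ \ge\ \nu(S)-o(1).
$$

The complement of $S$ gives the reverse inequality. So for every open $x$, the law of $\phi_M(x)$ is within $o(1)$ of $\nu$ in total variation.

Since $\nu(*)=1-\mathbb E\alpha$, it follows that every open slot $z$ is paired with probability $\varepsilon+o(1)$. A slot has at most one partner, and hence

$$
\nu(z)=\frac{\Pr(z\text{ is paired})}{K}=\frac{\varepsilon+o(1)}{K}.
$$

All but at most $m$ slots are open, so this is the law stated in lemma 1. ∎

## Appendix B. Normalization and uniqueness

**Normalization.** We show by induction that $\sum_{\sigma(T)}R_n^T=R_n^{T-1}$. In the definition of $R^T_n$, the spin $\sigma(T)$ occurs only in $\Gamma^T$. Summing over it leaves $\Gamma^{T-1}$, which does not involve $\tau_\ell(T-1)$. If $T=1$, each square bracket now sums to one, leaving $p_0$. If $T\ge2$, summing over the $\tau_\ell(T-1)$ turns $P^{T-1},Q^{T-1}$ into $P^{T-2},Q^{T-2}$, leaving $R^{T-1}_n$.

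All the kernels are therefore normalized, and $P^{T-1},Q^{T-1}$ are marginals of $P^T,Q^T$. Since $\Gamma^T$ does not involve $\tau_\ell(T)$, the pair $(P^T,Q^T)$ solves (6, 7).

**Uniqueness.** Let $(P,Q)$ be any probability kernels solving (6, 7). For $T=0$, the equations give $P=Q=p_0$. For $T\ge1$, the right-hand sides involve $P,Q$ only through their marginals $P',Q'$ on the times up to $T-1$.

Summing the equations over $\sigma(T)$ replaces $\Gamma^T$ by $\Gamma^{T-1}$. Thus $P',Q'$ do not depend on $\theta'(T-1)$, and they solve (6, 7) at horizon $T-1$. By induction they equal $P^{T-1},Q^{T-1}$, and the equations then give $(P,Q)=(P^T,Q^T)$. ∎
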